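# Static Assortment Policies for Reusable Products: An Exact Erlang Guarantee under Non-Increasing Fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much revenue a rental firm can lose by fixing all of its assortments in advance and never observing the state of its inventory. We use the model of Rusmevichientong, Sumida and Topaloglu (2020): customers follow a substitutable choice model that may change in every period, each product has independent and identically distributed usage durations with an arbitrary distribution, and all units start on hand. In this model, a static policy is known to earn half of the optimal expected revenue.

When fees do not increase over time and every product has at least $C$ units, we show that the worst-case ratio between the best static policy and the optimal dynamic policy is exactly $1-B(C,C)$, where $B$ is the Erlang loss formula. The ratio is 50%, 60% and 78.5% for $C=1$, $2$ and $10$. Sampling assortments from a linear program attains it. No static policy can guarantee more, even with stationary demand and geometric durations.

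When fees can rise by a factor of $R$, we obtain a guarantee of $(1-\sqrt{2\ln R/C})(1-B(C,C))$. For arbitrary fees, we show that one half is the exact ratio when $C=1$, and that some static policy earns 54% whenever $C\ge2$.

*Key words:* dynamic assortment optimization, reusable products, static policies, Erlang loss formula

## 1. Introduction

A firm that rents out parking spaces, vehicles or computing capacity has a complicated state to track. It needs to know how many units are on hand and how long each of the other units has been in use. A static policy ignores all of this. It commits to one assortment for each time period, and a customer who picks a product that is out of stock leaves.

Rusmevichientong, Sumida and Topaloglu (2020), henceforth RST, show that a static policy can earn 50% of the optimal revenue under arbitrary non-stationary demand and arbitrary usage duration distributions. Their analysis values each unit separately, as if every customer were sent to a random copy of the product that she chose. The policy itself pools the copies, but the guarantee takes no credit for pooling. Their static policy also serves only as a starting point for rollout.

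In this paper, we ask about the static policies themselves. *With $C$ units of each product, exactly what fraction of the optimal dynamic revenue can a static policy guarantee?* The answer measures the value of observing the state.

**Main Contributions:** The Erlang loss formula is
$$B(C,\rho)=\frac{\rho^C/C!}{\sum_{k=0}^C\rho^k/k!}.$$
Suppose that fees do not increase over time, which includes constant fees, and that every product has at least $C$ units. We prove that the worst-case ratio is exactly $1-B(C,C)$.

| $C$ | 1 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $1-B(C,C)$ | 50% | 60% | 65.4% | 71.5% | 78.5% | 92.4% |

The Erlang formula describes a steady state with Poisson arrivals. Our model has neither a steady state nor Poisson arrivals, and the stock-out probability in a given period can be far larger than $B(C,C)$. In Section 3, we show that the formula still bounds the *cumulative* fraction of lost demand. The main new step is that the expected number of rentals is concave in the number of requests in any one period, for every duration distribution. This lets us pass from Poisson arrivals to the discrete-time model with no error term.

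In Section 4, we turn this bound into a guarantee. If fees can rise by a factor of $R$, then the guarantee is $(1-\sqrt{2\ln R/C})(1-B(C,C))$. In Section 5, we show that the guarantee for $R=1$ is tight for every $C$. The tightness is against the optimal dynamic policy, rather than a linear programming bound, and it covers every static policy, including those that rotate the products over time.

In Section 6, we show that under arbitrary fees, some static policy earns 54% of the optimal revenue as soon as $C\ge2$. We also show that the coefficient $\sqrt{2\ln R}$ is asymptotically best possible.

**Literature Review:** Levi and Radovanović (2010) obtain the constant $1-B(C,C)$ for a static admission policy in steady state with stationary Poisson arrivals. Besbes et al. (2022) and Elmachtoub and Shi (2023) compare static and dynamic prices in stationary systems. Under non-stationary demand, Owen and Simchi-Levi (2017) obtain $1/e$ with exponential durations, and RST obtain $1/2$ in general. For products that are never returned, RST also obtain $1-R/(2C^{1/3})$, and Ma et al. (2021) study static calendars relative to a linear program.

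For the discrete-time model with reusable products, the best earlier guarantee that we know is due to Feng et al. (2024). It is $\max\{1/2,\,1-O(\sqrt{\log C/C})\}$ and allows arbitrary fees. Their explicit bound is 50% at $C=10$ and about 73% at $C=100$.

The closest work is by Aminian et al. (2026). They obtain $1-B(C,C)$ under stationary Poisson arrivals with a state-dependent policy. They also announce a companion paper that extends the result to non-homogeneous Poisson arrivals; we know it only through their description. Their policies allow heterogeneous fees, but must observe the state to reject customers. Our Lemma 3.5 adapts their idea of filling the system with imaginary customers, and we claim no novelty for it. We use this device only inside a proof. Our contributions relative to theirs are that the policy needs no state information under non-increasing fees, that the arrivals need not be Poisson, and that the constant is the exact gap to the optimal dynamic policy.

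Two auxiliary lemmas have precedents in queueing. Monotonicity properties like Lemma 3.2 are used by Wolff and Wang (2002) and Goyal et al. (2025). Lemma 5.2 is in the spirit of the conjectures of Ross (1978) on fluctuating arrival rates; see also Fond and Ross (1978) and Harel (1990).

**Organization:** Section 2 gives the model. Section 3 analyzes one product. Sections 4 and 5 prove the guarantee and its tightness. Section 6 gives extensions, and Section 7 concludes.

## 2. Problem Formulation

**Problem Data:** The products are $\mathcal N=\{1,\dots,n\}$ and the time periods are $\mathcal T=\{1,\dots,T\}$. Product $i$ has $C_i\geq 1$ units, all initially on hand, and $C_{\min}=\min_iC_i$. In period $t$, the firm offers an assortment $S$ from a family $\mathcal F$. The customer *requests* product $i$ with probability $\phi_i^t(S)$, which is zero for $i\notin S$. Given the assortment, her choice is independent of the past. The request is served if a unit is on hand and is lost otherwise.

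Each rental of product $i$ lasts for an independent copy of a random variable $D_i\in\{1,2,\dots\}\cup\{\infty\}$, which the firm does not see in advance. A unit rented in period $t$ is on hand again in period $t+D_i$. The customer pays $r_i^t\ge0$ upfront and $\pi_i^s\ge0$ in each period $s$ of use. We make the same assumption as RST.

**Assumption 2.1 (Substitutability and Feasibility)** *If $A\in\mathcal F$ and $S\subseteq A$, then $S\in\mathcal F$ and $\phi_i^t(S)\ge\phi_i^t(A)$ for all $i\in S$ and $t\in\mathcal T$.*

A rental of product $i$ that starts in period $t$ has expected revenue
$$w_i^t=r_i^t+\sum_{s=t}^T\pi_i^s\Pr\{D_i>s-t\}.$$
Thus, a policy that starts such a rental with probability $x_i^t$ earns $\sum_{i,t}w_i^tx_i^t$. We say that *fees rise by at most a factor of $R\geq 1$* if $w_i^t\le R\,w_i^s$ for all $i$ and all $s\le t$. If $r_i^t$ and $\pi_i^t$ are non-increasing in $t$, then we can take $R=1$. We write $R=\infty$ for arbitrary fees.

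**Static and Dynamic Policies:** Let $\mathsf{Opt}$ be the largest expected revenue of a policy that observes the history. A static policy is a sequence of assortments chosen before the first period, possibly at random. Let $\mathsf{Static}$ be the largest expected revenue of a static policy. By averaging, a deterministic sequence attains it. We study
$$\Gamma(C,R)=\inf\ \mathsf{Static}/\mathsf{Opt},$$
where the infimum is over instances with $\mathsf{Opt}>0$ and $C_{\min}\ge C$ whose fees rise by at most a factor of $R$.

**Linear Programming Bound:** Let $\mathcal P^t$ be the convex hull of the vectors $\phi^t(S)=(\phi_i^t(S):i\in\mathcal N)$ for $S\in\mathcal F$. Given $y^t\in\mathcal P^t$ for each $t$, we can sample assortments independently across periods so that product $i$ is requested in period $t$ with probability $y_i^t$. We call this the *static policy with request probabilities $y$*. Under it, the requests for a fixed product are independent Bernoulli variables. Define
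$$Z^*=\max\Big\{\sum_{i,t}w_i^ty_i^t\ :\ y^t\in\mathcal P^t\ \ \forall t,\quad\sum_{s=1}^ty_i^s\Pr\{D_i>t-s\}\le C_i\ \ \forall i,t\Big\}.\tag{1}$$
This is the linear program of Feng et al. (2024). Their Proposition 2 shows that an optimal solution, together with the corresponding distributions over assortments, can be found in polynomial time given an oracle for the static assortment problem. The next lemma is standard.

**Lemma 2.2 (Upper Bound)** *If $0\le y\le y'$ and $y'\in\mathcal P^t$, then $y\in\mathcal P^t$. Moreover, $\mathsf{Opt}\le Z^*$.*

*Proof:* Fix $c\in\mathbb R^n$, with positive part $c^+$. By Assumption 2.1, removing the products with $c_i\le0$ from $S\in\mathcal F$ gives $S'\in\mathcal F$ with $c\cdot\phi^t(S')\ge c^+\cdot\phi^t(S)$. Hence $c\cdot y\le c^+\cdot y'\le\max_{S\in\mathcal F}c\cdot\phi^t(S)$, so no hyperplane separates $y$ from $\mathcal P^t$.

Under any policy, the rental probabilities $x^t$ are at most the request probabilities, so $x^t\in\mathcal P^t$. The expected number of units of product $i$ in use during period $t$ is $\sum_{s\le t}x_i^s\Pr\{D_i>t-s\}$, which is at most $C_i$. Thus, $x$ is feasible for (1). ∎

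## 3. A Single Product with Non-Stationary Demand

In this section, we consider one product with $C$ units and duration $D$. Replacing $D$ with $\min\{D,T\}$ changes nothing within the horizon, so we assume that $D$ has finite support. The following theorem is the basis of our guarantee.

**Theorem 3.1 (Cumulative Erlang Bound)** *Suppose that a request arrives in period $t$ with probability $y^t$, independently across periods, and is served whenever a unit is on hand. Suppose that, for some $\rho>0$,*
$$\sum_{s=1}^ty^s\Pr\{D>t-s\}\le\rho\qquad\forall\,t\in\mathcal T.\tag{2}$$
*Then, for every $t$, the expected number of requests lost in periods $1,\dots,t$ is at most $B(C,\rho)\sum_{s\le t}y^s$.*

The proof compares three systems. Bernoulli requests yield at least as many expected rentals as Poisson requests with the same means. Under Poisson requests, serving whenever possible yields at least as many as any rule that refuses some requests. Finally, one such rule attains the Erlang formula exactly.

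### 3.1 Serving Whenever Possible

Fix a list of requests in periods $t_1\le\dots\le t_m$, where several requests may share a period. Set $t_{m+1}=T+1$. We describe the units by their *release times* $\tau=(\tau_1,\dots,\tau_C)\in\mathbb Z_+^C$, so that unit $j$ is on hand in period $t$ if $\tau_j\le t$. We write $(\tau_{-j},x)$ for $\tau$ with its $j$-th entry replaced by $x$.

Let $W_k(\tau)$ be the expected number of requests served among $k,\dots,m$ if we serve whenever possible. Units on hand are interchangeable. Therefore, $W_k$ is symmetric, depends on $\tau_j$ only through $\max\{\tau_j,t_k\}$, and does not depend on which available unit we use. We have $W_{m+1}=0$ and
$$W_k(\tau)=\begin{cases}1+\mathbb E\,W_{k+1}(\tau_{-j},t_k+D)&\text{for any }j\text{ with }\tau_j\le t_k,\\ W_{k+1}(\tau)&\text{if there is no such }j.\end{cases}\tag{3}$$

**Lemma 3.2 (Serving Is Optimal)** *The following hold for every $k$.*

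*(a) $W_k$ is non-increasing in each release time.*

*(b) If $\tau_j\le t\le t_k$, then $1+\mathbb E\,W_k(\tau_{-j},t+D)\ge W_k(\tau)$.*

*(c) Consider a possibly randomized rule that decides whether to serve each request without seeing the durations of that request or of later ones. Starting from $\tau$, it serves at most $W_k(\tau)$ of the requests $k,\dots,m$ in expectation.*

*Proof:* The claims are trivial for $k=m+1$. Assume that they hold for $k+1$. Part (b) for $k+1$, with $t=t_k$, gives $W_k\ge W_{k+1}$.

For (a), let $\tau'$ be obtained from $\tau$ by increasing $\tau_j$. If another unit is on hand in period $t_k$, or if $\tau_j>t_k$, then both systems can treat request $k$ in the same way, and the inductive hypothesis applies. If $\tau_j'\le t_k$, then the two values are equal. In the remaining case, $\tau'$ has no unit on hand, so
$$W_k(\tau)\ge W_{k+1}(\tau)\ge W_{k+1}(\tau')=W_k(\tau').$$

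For (b), we use (3), then part (a) for $k+1$, then $W_{k+1}\le W_k$:
$$W_k(\tau)=1+\mathbb E\,W_{k+1}(\tau_{-j},t_k+D)\le1+\mathbb E\,W_{k+1}(\tau_{-j},t+D)\le1+\mathbb E\,W_k(\tau_{-j},t+D).$$

For (c), by the inductive hypothesis, serving request $k$ yields at most $W_k(\tau)$ in total. Not serving it yields at most $W_{k+1}(\tau)\le W_k(\tau)$. ∎

### 3.2 Concavity in the Number of Requests

For $a=(a^1,\dots,a^T)\in\mathbb Z_+^T$, let $H(a)$ be the expected number of requests served when $a^t$ requests arrive in period $t$ and all units start on hand. We want to show that $H$ is concave in each coordinate. The difficulty is that one extra rental can block a second request, whose absence admits a third, and so on. We handle these chains by proving a stronger statement about a quadratic form, which survives induction.

Suppose that $C\ge2$, and fix the release times $\sigma$ of units $3,\dots,C$. For finitely supported signed measures $\mu,\nu$ on $\mathbb Z_+$, define the symmetric bilinear form
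$$W_k^\sigma(\mu,\nu)=\sum_{x,x'}\mu(x)\,\nu(x')\,W_k(x,x',\sigma).$$
Let $\delta_0$ be the point mass at zero, and let $F_t$ be the distribution of $t+D$.

**Lemma 3.3 (Negative Semidefiniteness)** *If $\mu$ has total mass zero, then $W_k^\sigma(\mu,\mu)\le0$ for all $k$ and $\sigma$.*

*Proof:* We use backward induction on $k$, starting from $W_{m+1}=0$.

First, suppose that one of the units $3,\dots,C$ is on hand in period $t_k$. We serve request $k$ with that unit. Then $W_k(x,x',\sigma)=1+\mathbb E\,W_{k+1}(x,x',\sigma')$, where the distribution of $\sigma'$ does not depend on $(x,x')$. The constant contributes nothing because $\mu$ has mass zero, so the inductive hypothesis applies.

Now suppose that none of these units is on hand. Moving the mass that $\mu$ places on $\{0,\dots,t_k\}$ to zero does not change $W_k^\sigma(\mu,\mu)$. We can therefore write $\mu=\nu-c\,\delta_0$, where $\nu$ is supported on $\{x>t_k\}$ and has total mass $c\in\mathbb R$. Put $F=F_{t_k}$ and $W'=W_{k+1}^\sigma$. By (3),
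$$W_k^\sigma(\delta_0,\delta_0)=1+W'(F,\delta_0),\qquad W_k^\sigma(\delta_0,\nu)=c+W'(F,\nu),\qquad W_k^\sigma(\nu,\nu)=W'(\nu,\nu).$$
Expanding and completing the square, we get
$$\begin{aligned}W_k^\sigma(\mu,\mu)&=W'(\nu,\nu)-2c\,W'(F,\nu)-c^2+c^2\,W'(F,\delta_0)\\&=W'(\nu-cF,\ \nu-cF)-c^2\big[1+W'(F,F)-W'(F,\delta_0)\big].\end{aligned}$$
The first term is non-positive by the inductive hypothesis, since $\nu-cF$ has mass zero. The bracket is non-negative by Lemma 3.2(b), applied to unit 2 and averaged over the release time of unit 1. ∎

**Lemma 3.4 (Concavity)** *$H$ is non-decreasing and concave in each coordinate. Consequently, independent Bernoulli request counts give at least as large a value of $\mathbb E\,H$ as independent Poisson counts with the same means.*

*Proof:* Fix $t$ and all counts other than $a^t$. Condition on the release times at the start of period $t$, whose distribution does not depend on $a^t$. Suppose that $f$ units are on hand, and let $k$ index the first request after period $t$.

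Let $h(j)$ be the expected number of requests served from period $t$ onward when $a^t=j$. It equals $\min\{j,f\}$ plus the expectation of $W_k$ after $\min\{j,f\}$ of the available units receive independent release times from $F_t$.

By Lemma 3.2(b), $h$ is non-decreasing. It is constant for $j\ge f$, so $h(j+2)-2h(j+1)+h(j)\le0$ for $j\ge f-1$. For $j\le f-2$, this second difference is an average over $\sigma$ of $W_k^\sigma(F_t-\delta_0,F_t-\delta_0)$, which is non-positive by Lemma 3.3. This proves the first claim.

Concavity gives $h(j)\le h(0)+j\,(h(1)-h(0))$ for all $j\in\mathbb Z_+$, with equality at $j=0$ and $j=1$. Thus, replacing a Poisson count by a Bernoulli count with the same mean cannot reduce $\mathbb E\,H$. We make this replacement one period at a time. ∎

### 3.3 A Rule for Poisson Requests

Call a vector of counts *truncated Poisson with parameters $(\mu_1,\mu_2,\dots)$* if it is distributed as independent Poisson variables with these means, conditioned on their sum being at most $C$. Let $\rho=\sum_j\mu_j$. Given the sum, the vector is multinomial with probabilities $\mu_j/\rho$, and the distribution of the sum depends only on $\rho$. Hence the family is closed under merging classes and under splitting a class by independent labels. The sum has mean $\rho\,(1-B(C,\rho))$, so class $j$ has mean $\mu_j(1-B(C,\rho))$.

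**Lemma 3.5 (Withholding Rule)** *Suppose that the request counts are independent Poisson variables whose means $y^t$ satisfy (2). There is a rule as in Lemma 3.2(c) that serves $(1-B(C,\rho))\,y^t$ requests in expectation in each period $t$.*

*Proof:* The rule labels each unit as free, withheld or rented. Let $m^t=\sum_{s<t}y^s\Pr\{D>t-s\}$, so that (2) reads $m^t+y^t\le\rho$.

We maintain the following invariant at the start of period $t$. The number of withheld units and the numbers of rented units with each release time $j>t$ are jointly truncated Poisson. The parameters are $\rho-m^t$ for the withheld units and $\sum_{s<t}y^s\Pr\{s+D=j\}$ for release time $j$. They add up to $\rho$. To start, we withhold a truncated Poisson number of units with parameter $\rho$.

In period $t$, put $y=y^t$ and mark each withheld unit independently with probability $y/(\rho-m^t)$. If $y=0$, we mark nothing. Give each marked unit and each request an independent uniform time in $(0,1)$, and process them in order. A marked unit becomes free at its time. A request is served if a free unit exists at its time.

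At time $x\in[0,1)$, let $j$ be the number of marked units that are still withheld, and let $k$ be the number of requests served so far in this period. Let $\mathbf n$ be the counts of the other classes, which do not change during the period, and let $N=|\mathbf n|+j+k$. Marked units are freed at rate $1/(1-x)$ each, and requests arrive at rate $y$. The forward equation for the distribution $p_x$ of $(\mathbf n,j,k)$ is therefore
$$\frac{d}{dx}p_x(\mathbf n,j,k)=\frac{j+1}{1-x}\,p_x(\mathbf n,j+1,k)+y\,p_x(\mathbf n,j,k-1)-\Big(\frac{j}{1-x}+y\,\mathbb 1_{\{N<C\}}\Big)p_x(\mathbf n,j,k)$$
for $N\le C$. We claim that its solution is
$$p_x(\mathbf n,j,k)=g(\mathbf n)\,\frac{(y(1-x))^j}{j!}\,\frac{(yx)^k}{k!}\,\mathbb 1_{\{N\le C\}},$$
where $g$ does not depend on $x$. This form holds at $x=0$ by the invariant. After substitution, the first term on the right side of the equation equals $y\,\mathbb 1_{\{N<C\}}\,p_x(\mathbf n,j,k)$ and cancels the last. The two remaining terms are the derivative of the claimed expression.

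Letting $x\uparrow1$, the newly served requests replace the marked units as a class with parameter $y$. Their expected number is $y\,(1-B(C,\rho))$. We now split this class by release time and relabel all units with release time $t+1$ as withheld. This restores the invariant. No decision used the duration of the current request or of a later one. ∎

*Proof of Theorem 3.1:* We can take the horizon to be $t$. Under Poisson counts with means $y^s$, Lemma 3.5 gives a rule that serves $(1-B(C,\rho))\sum_{s\le t}y^s$ requests in expectation. Conditioning on the counts and applying Lemma 3.2(c), serving whenever possible does at least as well. By Lemma 3.4, it also does at least as well under Bernoulli counts. ∎

## 4. Performance Guarantee for a Static Policy

Let $\hat y$ be an optimal solution to (1). For $\theta\in(0,1]$, consider the static policy with request probabilities $\theta\hat y$. In each period, it samples an assortment from the optimal solution with probability $\theta$ and offers nothing otherwise.

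**Theorem 4.1 (Performance of the Static Policy)** *Suppose that $C_{\min}\ge C$, that fees rise by at most a factor of $R$, and that $\theta=1-\sqrt{2\ln R/C}$ is positive. Then the static policy with request probabilities $\theta\hat y$ earns at least*
$$\Big(1-\sqrt{2\ln R/C}\Big)\big(1-B(C,C)\big)\,Z^*.$$
*In particular, if $R=1$, then sampling directly from (1) earns at least $(1-B(C,C))\,\mathsf{Opt}$.*

We need three elementary facts about the Erlang formula.

**Lemma 4.2 (Bounds on the Erlang Formula)** *$B(C,C)$ is decreasing in $C$ and is at most $\sqrt{2/(\pi C)}$. For $\theta\in(0,1]$, we have $B(C,\theta C)\le e^{-C(1-\theta)^2/2}B(C,C)$.*

*Proof:* A binomial expansion gives $1/B(C,\rho)=\int_0^\infty e^{-x}(1+x/\rho)^C\,dx$. For $\rho=C$, the integrand is increasing in $C$ and is at least $e^{-x^2/(2C)}$. This gives the first two claims.

For $\rho=\theta C$, restrict the integral to $x\ge C-\rho$ and substitute $x=C-\rho+v$. This gives $1/B(C,\theta C)\ge e^{-C(1-\theta)}\theta^{-C}/B(C,C)$. Finally, $-\ln\theta-(1-\theta)\ge(1-\theta)^2/2$. ∎

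*Proof of Theorem 4.1:* Fix product $i$. Its request probabilities satisfy (2) with $\rho=\theta C_i$. By Lemma 4.2 and the choice of $\theta$, we have $B_i:=B(C_i,\theta C_i)\le B(C,C)/R$.

Let $\ell^t\ge0$ be the probability that a request for product $i$ arrives and is lost in period $t$. By Theorem 3.1,
$$\sum_{s\le t}\ell^s\le B_i\,\theta\sum_{s\le t}\hat y_i^s\qquad\forall\,t\in\mathcal T.$$
The sequence $\bar w^t=\max_{s\ge t}w_i^s$ is non-negative and non-increasing, and $w_i^t\le\bar w^t\le R\,w_i^t$. Summation by parts gives
$$\sum_tw_i^t\ell^t\le\sum_t\bar w^t\ell^t\le B_i\,\theta\sum_t\bar w^t\hat y_i^t\le B(C,C)\,\theta\sum_tw_i^t\hat y_i^t.$$
Thus, the revenue $\sum_tw_i^t(\theta\hat y_i^t-\ell^t)$ from product $i$ is at least $\theta\,(1-B(C,C))\sum_tw_i^t\hat y_i^t$. We add over the products and use Lemma 2.2. ∎

## 5. Tightness of the Guarantee

Theorem 4.1 compares one static policy with an upper bound on $\mathsf{Opt}$. In this section, we show that nothing is gained by choosing the best static policy and comparing it with $\mathsf{Opt}$ itself.

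**Theorem 5.1 (Exact Worst-Case Ratio)** *For every $C\ge1$, we have $\Gamma(C,1)=1-B(C,C)$. The infimum is approached by instances with constant fees, geometric durations and a stationary multinomial logit model, in which at most one product can be offered at a time.*

Our instance has many identical products. A dynamic policy pools all of their units, whereas a static policy must split the demand among the products in advance. A static policy can send demand to each product in bursts, timed for when its units are likely to be back. We need to show that bursts do not help under geometric durations.

For $\lambda\in\mathbb R_+^T$, let $G(\lambda)$ be the expectation of $H(a)$ when the counts $a^t$ are independent and Poisson with means $\lambda^t$.

**Lemma 5.2 (Joint Concavity under Geometric Durations)** *If $\Pr\{D>\ell\}=(1-\eta)^\ell$ for all $\ell\geq 0$, with $\eta\in(0,1)$, then $G$ is concave.*

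*Proof:* By continuity, it suffices to show that the expected number of lost requests is convex in $\epsilon$ along any segment $\lambda+\epsilon d$ in the positive orthant. With geometric durations, the state is the number of units in use. Set $u^{T+1}=0$. Suppressing the dependence on $\epsilon$, define for all $x\in\mathbb Z_+$
$$\begin{aligned}g^t(x)&=\mathbb E\,u^{t+1}(\mathsf{Bin}(x,1-\eta)),\\ v^t(x)&=(x-C)^++g^t(\min\{x,C\}),\\ u^t(x)&=\mathbb E\,v^t(x+\mathsf{Poi}(\lambda^t+\epsilon d^t)).\end{aligned}$$
The expected number of lost requests is $u^1(0)$. These functions are smooth in $\epsilon$. Since $v^t$ grows linearly in $x$ and depends on $\epsilon$ only through $g^t(0),\dots,g^t(C)$, we can differentiate under the expectations.

Let $\Delta$ be the forward difference in $x$, and let $\partial$ be the derivative in $\epsilon$. Call a function $f$ *good* if, for all $x$ and $\epsilon$,
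$$\Delta f\le1\qquad\text{and}\qquad(c\Delta+\partial)^2f\ge0\quad\forall\,c\in\mathbb R.$$
The function $u^{T+1}$ is good. We check that each of the three steps preserves this property.

*Returns.* With the expectations taken at $\mathsf{Bin}(x,1-\eta)$, we have
$$\Delta g^t=(1-\eta)\,\mathbb E\,\Delta u^{t+1},\qquad(c\Delta+\partial)^2g^t=\mathbb E\,(c(1-\eta)\Delta+\partial)^2u^{t+1}.$$
So $g^t$ is good.

*Capacity.* We have $\Delta v^t=\Delta g^t$ for $x<C$ and $\Delta v^t=1$ for $x\ge C$, so $\Delta v^t\le 1$. For $x\le C-2$, the expression $(c\Delta+\partial)^2$ is the same for $v^t$ and $g^t$. For $x=C-1$, only the coefficient of $c^2$ differs, and
$$\Delta^2v^t(C-1)=1-\Delta g^t(C-1)\ge\Delta^2g^t(C-1).$$
For $x\ge C$, the expression for $v^t$ equals $\partial^2g^t(C)$, which is non-negative. So $v^t$ is good.

*Requests.* Differentiating the Poisson probabilities gives $\partial u^t=\mathbb E\,(d^t\Delta+\partial)v^t$. Hence $\Delta u^t=\mathbb E\,\Delta v^t$ and
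$$(c\Delta+\partial)^2u^t=\mathbb E\,((c+d^t)\Delta+\partial)^2v^t.$$
So $u^t$ is good.

Taking $c=0$ for $u^1$ gives $\partial^2u^1(0)\ge0$. ∎

*Proof of Theorem 5.1:* The lower bound is Theorem 4.1. For the upper bound, take $n\ge2$ products with $C$ units each. Every upfront fee is one, and there are no per-period fees. At most one product can be offered, and the offered product is requested with probability $1/n$. This is a multinomial logit model with preference weights $1/(n-1)$. The durations are geometric with parameter $\eta=1/(n^2C)$.

*Dynamic policies.* Consider the policy that offers any product that is on hand. It operates as a single product with $nC$ units and request probability $1/n$ in each period. Condition (2) holds with $\rho=1/(n\eta)=nC$. By Theorem 3.1,
$$\mathsf{Opt}\ge\big(1-B(nC,nC)\big)\,T/n.\tag{4}$$

*Static policies.* A deterministic sequence of assortments has request probabilities $y_i^t\in\{0,1/n\}$ with $\sum_iy_i^t\le1/n$. Let $\kappa_n=-n\ln(1-1/n)$, which tends to one. A Poisson variable with mean $\kappa_ny_i^t$ is positive with probability $y_i^t$. Since $H$ is non-decreasing, product $i$ earns at most $G(\kappa_ny_i)$. The function $G$ is non-decreasing by Lemma 3.4 and concave by Lemma 5.2. Therefore,
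$$\mathsf{Static}\le n\,G(\lambda_n,\dots,\lambda_n),\qquad\text{where }\lambda_n=\kappa_n/n^2=\kappa_nC\eta.\tag{5}$$

Under this constant rate, the number of units in use at the start of a period is an irreducible and aperiodic Markov chain on $\{0,\dots,C\}$. Let $p_n$ be its stationary distribution. No request is served in a period that starts in state $C$, so
$$\limsup_{T\to\infty}G(\lambda_n,\dots,\lambda_n)/T\le\lambda_n\,(1-p_n(C)).$$
As $n\to\infty$, the transition matrix of the chain is $I+\eta\Lambda+o(\eta)$. Here, $\Lambda$ generates the birth-and-death chain on $\{0,\dots,C\}$ with birth rate $C$ and death rate $x$ in state $x$. Every limit point $p$ of $p_n$ solves $p\Lambda=0$, so $p(x)$ is proportional to $C^x/x!$. Thus, $p_n(C)\to B(C,C)$.

Combining (4) and (5), we obtain
$$\limsup_{T\to\infty}\frac{\mathsf{Static}}{\mathsf{Opt}}\le\frac{\kappa_n\,(1-p_n(C))}{1-B(nC,nC)}.$$
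By Lemma 4.2, the right side tends to $1-B(C,C)$ as $n\to\infty$. ∎

## 6. Extensions

We first treat arbitrary fees and the dependence on $R$. We then discuss variants of the policy.

### 6.1 Arbitrary Fees

With arbitrary fees, a cumulative bound no longer suffices, because most of the revenue may lie in a single period. We can still determine when the 50% guarantee is tight.

**Theorem 6.1 (Arbitrary Fees)** *We have $\Gamma(1,\infty)=1/2$, and $\Gamma(C,\infty)\ge0.54$ for every $C\ge2$.*

The policy in the proof scales each request probability by the inverse of an availability probability, a technique used by Alaei (2014) and Dickerson et al. (2018). These probabilities are determined by the data, so the policy is static. We make no claim about computing them exactly in polynomial time.

*Proof:* By Lemma 4.1 of RST, $\mathsf{Static}\ge\mathsf{Opt}/2$ in every instance. Together with Theorem 5.1, this gives the first claim.

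For the second claim, let $\gamma=0.54$ and $\bar\gamma=0.46$. Moving forward in time, define the request probabilities $y_i^t=\gamma\hat y_i^t/\alpha_i^t$. Here, $\alpha_i^t$ is the probability that product $i$ is on hand at the start of period $t$, given the request probabilities of the earlier periods. We show by induction that $\alpha_i^t\ge\gamma$. It follows that $y^t\le\hat y^t$, so $y^t\in\mathcal P^t$ by Lemma 2.2. Each rental probability is then $\gamma\hat y_i^t$, and the policy earns $\gamma Z^*$.

Fix a product, drop its index, and let $C\ge2$ be its inventory. Assume that $\alpha^s\ge\gamma$ for all $s<t$. For $s\le t$, let $N^s$ be the number of units in use at the start of period $s$. By (1), $\mathbb E\,N^s\le\gamma C$. Let $L^s\le N^s$ count the rentals that began before period $s$ and are still in progress at the start of period $t$. Thus, $L^1=0$ and $L^t=N^t$. Define
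$$u^s=\mathbb E\,L^s,\qquad Q^s=\mathbb E\,[L^s(L^s-1)],\qquad M^s=\mathbb E\,[L^s(C-L^s)]=(C-1)u^s-Q^s.$$
We have $1-\alpha^t=\Pr\{L^t=C\}\le Q^t/(C(C-1))$. It suffices to show that this ratio is at most $\bar\gamma$.

For $s<t$, given the past, $L^s$ increases by one with probability $\mathbb 1_{\{N^s<C\}}\,y^s\Pr\{D>t-s\}$. Put $b^s=u^{s+1}-u^s$ and $p^s=\mathbb E\,[L^s\mathbb 1_{\{N^s<C\}}]$. Then
$$b^s=\gamma\,\hat y^s\Pr\{D>t-s\}\le\gamma,\qquad Q^{s+1}-Q^s=2b^s\,p^s/\alpha^s.$$
Furthermore,
$$p^s\le\mathbb E\,N^s-C(1-\alpha^s)\le C(\alpha^s-\bar\gamma).$$
Hence $p^s/\alpha^s\le h(p^s)$, where $h(x)=x/(\bar\gamma+x/C)$ is increasing. We also have $p^s\le u^s$. Since $C-L^s\ge1$ when $N^s<C$, we have $p^s\le M^s$ as well. Therefore,
$$Q^{s+1}-Q^s\le2b^s\min\{h(u^s),\,h(M^s)\}.\tag{6}$$

*Case $C\ge5$.* We add (6) over $s$ and use $u^t\le\gamma C$ to get
$$Q^t\le2\int_0^{\gamma C}h(x)\,dx=2C^2(\gamma+\bar\gamma\ln\bar\gamma)<0.366\,C^2.$$
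So $Q^t/(C(C-1))<0.366\times5/4<\bar\gamma$.

*Case $C\in\{2,3,4\}$.* For $x\ge0$, put $z=\bar\gamma+x/C$. Then
$$h(x)-0.9x=C\,(1+0.9\bar\gamma-\bar\gamma/z-0.9z)\le C\big(1-\sqrt{0.9\bar\gamma}\big)^2<0.13\,C.$$
Let $M^*=(0.74\,C-1)/1.8>0$. By (6),
$$M^{s+1}-M^s\ge b^s\,(C-1-0.26\,C-1.8M^s)=1.8\,b^s\,(M^*-M^s).$$
Since $0\le1-1.8b^s\le e^{-1.8b^s}$, induction on $s$ gives $M^*-M^s\le M^*e^{-1.8u^s}$. Thus,
$$Q^t\le(C-1)u^t-M^*(1-e^{-1.8u^t}).$$
The right side is increasing in $u^t$, because $1.8M^*\le C-1$. Using $u^t\le\gamma C$, we get
$$\frac{Q^t}{C(C-1)}\le0.54-\frac{M^*(1-e^{-0.972\,C})}{C(C-1)}.$$
For $C=2,3,4$, the subtracted term exceeds $0.11$, $0.10$ and $0.088$, respectively. In each case, the ratio is below $0.46$. ∎

### 6.2 Dependence on the Rise in Fees

For fixed $R$, Theorem 4.1 and Lemma 4.2 give
$$\limsup_{C\to\infty}\sqrt C\,(1-\Gamma(C,R))\le\sqrt{2\ln R}+\sqrt{2/\pi}.$$
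The leading term cannot be improved. The example below is a variant of the usual bad example for static thresholds; see Jiang et al. (2023).

**Proposition 6.2 (Necessity of the Logarithm)** *For every $\epsilon\in(0,1)$ and all sufficiently large finite $R$,*
$$\liminf_{C\to\infty}\sqrt C\,(1-\Gamma(C,R))\ge(1-\epsilon)\sqrt{2\ln R}-1.$$

*Proof:* Take one product with $C$ units that are never returned. In each of the first $2C^2$ periods, the fee is one and the product is requested with probability $1/C$ if offered. In each of the last $k=\lceil\sqrt C\rceil$ periods, the fee is $R$ and the request probability is one if offered. Put $U=C+(R-1)k$.

A dynamic policy can stop selling in the first phase once $C-k$ units are gone. By Chebyshev's inequality, a $\mathsf{Bin}(2C^2,1/C)$ variable is below $C$ with probability at most $2/C$. Hence $\mathsf{Opt}\ge U-2$.

Suppose that a static policy offers the product in $m$ periods of the first phase. It receives $N\sim\mathsf{Bin}(m,1/C)$ requests there. Its revenue is at most $N+Rk$, and also at most $U-(R-1)k\,\mathbb 1_{\{N\ge C\}}$. Let $z=(1-\epsilon)\sqrt{2\ln R}$.

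If $m/C\le C-z\sqrt C$, then the first bound gives an expected revenue of at most $U-z\sqrt C+k$. Otherwise, the central limit theorem and monotonicity in $m$ give $\Pr\{N\ge C\}\ge1-\Phi(z)-o(1)$, where $\Phi$ is the standard normal distribution function. Therefore,
$$\mathsf{Static}\le U-\sqrt C\,\Big(\min\big\{z-1,\ (R-1)(1-\Phi(z))\big\}-o(1)\Big).$$
For large $R$, the minimum equals $z-1$. Since $U/C\to1$, the result follows. ∎

### 6.3 Dropping Unavailable Products, Rollout and Customer Types

A firm that can see its stock would remove unavailable products from the sampled assortment. For products that are never returned, this is known to be harmless; see Fadin and Topaloglu (2026). The same holds here when $R=1$.

**Proposition 6.3 (Dropping Unavailable Products)** *Suppose that $R=1$. Removing the products that are not on hand from each sampled assortment does not reduce the expected revenue of the static policy with request probabilities $y$.*

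*Proof:* Fix a product and a period $t'$. Let $V^t(\tau)$ be the expected number of its rentals in periods $t,\dots,t'$ under the static policy, given the release times $\tau$. If no unit is on hand, then $V^t(\tau)=V^{t+1}(\tau)$. If unit $j$ is on hand, then
$$V^t(\tau)=V^{t+1}(\tau)+y^t\big[1+\mathbb E\,V^{t+1}(\tau_{-j},t+D)-V^{t+1}(\tau)\big].$$
The bracket is non-negative by Lemma 3.2(b), averaged over the later requests.

Under the modified policy, given the history and all release times, a product on hand is rented with probability at least $y^t$, by Assumption 2.1. By backward induction, the modified policy makes at least as many expected rentals up to period $t'$. This holds for every $t'$, and $w^t$ is non-negative and non-increasing. Summation by parts gives the result. ∎

The instances in Theorem 5.1 offer one product at a time, so dropping unavailable products does not help there. Thus, $1-B(C,C)$ is also the exact ratio for static policies with this modification when $R=1$.

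Exact rollout never performs worse than its base policy (Bertsekas and Tsitsiklis 1996, Section 6.1.3). Rollout on our static policies therefore inherits their guarantees for arbitrary duration distributions. As in RST, the value functions of the base policy separate by products, but they can be costly to compute for general durations.

Lastly, suppose that customer types are observed, are independent across periods, and affect only the choice probabilities and feasible assortments. A static policy may then specify an assortment for each period and type. We replace $\mathcal P^t$ with the sum of the corresponding sets for the types, weighted by their arrival probabilities. The requests remain independent across periods, so the proofs of Theorem 4.1 and of the 54% guarantee are unchanged.

## 7. Conclusions

When fees do not increase over time, ignoring the state costs exactly a fraction $B(C,C)$ of the optimal revenue in the worst case. Non-stationary demand and general usage durations are no more harmful to a static policy than stationary demand and geometric durations. Rising fees are more harmful, with a loss that grows like $\sqrt{2\ln R/C}$ when $C$ and then $R$ are large.

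We have not determined $\Gamma(C,R)$ exactly for $C\ge2$ and $R>1$. For example, our results only place $\Gamma(2,\infty)$ between $0.54$ and $0.6$. Our Erlang bound also relies on all rentals of a product sharing one duration distribution. The exact ratio when durations depend on the customer is open.
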